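\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}

\title{Robust change-point detection in panel data with arbitrary cross-sectional dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The robust panel CUSUM test of D\"urre and Fried was justified for $N$ independent individuals observed at $T$ time points, with $N/T\to0$. We derive its null distribution in the same range without restricting the dependence between individuals, and for serial dependence decaying at a polynomial rate $b>3$ instead of $b>8$. Neither the range nor the constant 3 can be improved. For a block version with estimated location, scale and long run variance we obtain the limit law and an asymptotically exact permutation test for $N\le T^\kappa$, $\kappa<2(b-1)/(b+1)$. This exponent is sharp for the limit law.
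\end{abstract}

\section{Introduction}
Much work on structural breaks in panels builds on the sum of the squared CUSUM processes of the individuals, see Bai (2010). Horv\'ath and Hu\v{s}kov\'a (2012) proved that this sum has a Gaussian limit for $N$ independent linear processes of length $T$ if $N/T^2\to0$. They also admit a common factor with small loadings. D\"urre and Fried (2016) made the statistic robust by passing the observations through a bounded score function. Their main theorem requires $N/T\to0$, near epoch dependence with coefficients of order $k^{-b}$ for some $b>8$, and independent individuals. They regard independence as essential to their proof, and expect that it can be relaxed only under very restrictive conditions.

Later results replace independence by some other cross-sectional structure. Horv\'ath et al.\ (2022) use a factor model, in which $N$ and $T$ may grow at any relative rate. Wang et al.\ (2022) and Wang et al.\ (2026) impose conditions on eigenvalues and on cross-sectional cumulants. The latter allow exponentially large $N$ for sub-Gaussian vectors whose long run covariance has bounded spectrum. Moving sums are treated by Li et al.\ (2024) under weak spatial dependence, and by Wu (2026) under strong dependence, subject to conditions on moments and covariance geometry. Gao et al.\ (2023) cover several dependence regimes by splitting the sample and projecting. The robust test of Jiang et al.\ (2023) is for serially independent data. Closest to our approach are Xu et al.\ (2014) and Wang and Xu (2022), who approximate a single quadratic form in independent vectors with arbitrary covariance by a weighted sum of $\chi^2$ variables.

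We show that with a bounded score no cross-sectional structure is needed. The statistic of D\"urre and Fried obeys a functional limit theorem throughout their range $N/T\to0$, however the individuals depend on each other, and $b>3$ suffices. A block version goes beyond this range and can be calibrated by permutation. Its tuning parameters may be estimated, even if the score has corners as Huber's does. Counterexamples show that the exponents we obtain for the two statistics are optimal.

Section 2 introduces both statistics. Section 3 contains the assumptions and results, and Section 4 lists what remains open. The proofs are in the appendix.

\section{Testing procedure}
We observe
\[
X_{i,t}=\eta_i+\delta_iI_{\{t>t_0\}}+\epsilon_{i,t},\qquad i=1,\dots,N,\quad t=1,\dots,T,
\]
with jointly stationary errors, and test $H_0:\delta_1=\dots=\delta_N=0$. Given locations $\mu_i$, scales $\sigma_i>0$ and score functions $\Psi_i$, put $\xi_{i,t}=(X_{i,t}-\mu_i)/\sigma_i$. Under $H_0$ let $v_i^2$ be the long run variance of $\Psi_i(\xi_{i,t})$, and let
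\[
Y_{i,t}=\frac{\Psi_i(\xi_{i,t})-\E\Psi_i(\xi_{i,t})}{v_i},\qquad a^T_t(x)=I_{\{t\le Tx\}}-\frac{\lfloor Tx\rfloor}{T}.
\]
The process of D\"urre and Fried is
\[
W_{N,T}(x)=\frac1{\sqrt N}\sum_{i=1}^N\Big(S_i(x)^2-\frac{\lfloor Tx\rfloor(T-\lfloor Tx\rfloor)}{T^2}\Big),\qquad S_i(x)=\frac1{\sqrt T}\sum_{t=1}^Ta^T_t(x)Y_{i,t},
\]
for $x\in[0,1]$. The expectation in $Y_{i,t}$ cancels from $S_i$.

The squares $Y_{i,t}^2$ in this statistic can fluctuate together even if the individuals are uncorrelated. To remove their effect we form blocks and discard all products within a block. Choose a block length $L$ and a gap $1\le m\le L$, and put
\[
n=\lfloor T/(L+m)\rfloor\ge4,\qquad I_j=(j-1)(L+m)+\{1,\dots,L\},\quad j=1,\dots,n .
\]
For $0<\gamma<1/2$ and a distribution function $F$ define
\[
\mu_\gamma(F)=\frac1{2\gamma}\int_{1/2-\gamma}^{1/2+\gamma}F^{-1}(u)\,du,\qquad \mu_0(F)=F^{-1}(1/2).
\]
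Let $\sigma_\gamma(F)$ be $\mu_\gamma$ applied to the law of $|X-\mu_\gamma(F)|$, where $X\sim F$. For $\gamma=0$ these are the median and the median absolute deviation (MAD), and for $\gamma>0$ they are trimmed means. Fix $\gamma$, and let $\hat\mu_i,\hat\sigma_i$ be their empirical versions based on the observations in $I_1\cup\dots\cup I_n$. Put
\[
\hat B_{i,j}=\frac1{\sqrt L}\sum_{t\in I_j}\Psi_i\Big(\frac{X_{i,t}-\hat\mu_i}{\hat\sigma_i}\Big),\qquad
\hat Z_{i,j}=\frac{\hat B_{i,j}-n^{-1}\sum_l\hat B_{i,l}}{\hat v_i},
\]
where $\hat v_i^2$ is the empirical variance, with divisor $n$, of $\hat B_{i,1},\dots,\hat B_{i,n}$. If $\hat\sigma_i$ or $\hat v_i$ vanishes, put $\hat Z_{i,j}=0$.

We apply to the blocks the U-statistic of Chen and Qin (2010), in the change-point form of Wang et al.\ (2022). For $y,z\in\mathbb R^N$ write $\ip yz=N^{-1}\sum_iy_iz_i$. For vectors $z_1,\dots,z_n$ and $k=\lfloor nx\rfloor$ let
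\[
U_z(x)=\frac1n\sum_{j\ne l}c_{jl}(x)\ip{z_j}{z_l},\qquad
n^2c_{jl}(x)=\begin{cases}(n-k)(n-k-1),&j,l\le k,\\ k(k-1),&j,l>k,\\ -(k-1)(n-k-1),&\text{otherwise.}\end{cases}
\]
The coefficients satisfy
\begin{equation}\label{coef}
|c_{jl}|\le1,\qquad\sum_{l:\,l\ne j}c_{jl}=0,\qquad c_{jl}=a^n_ja^n_l+O(1/n).
\end{equation}
In particular, $U_z$ is unchanged if the same vector is added to every $z_j$. A superscript $\pi$ means that the vectors are taken in the order $z_{\pi(1)},\dots,z_{\pi(n)}$.

Our statistic is $\hat U=U_{\hat Z}$. We calibrate it by permuting blocks, as Kirch (2007) does for a single series. With a margin $\Delta\ge0$, the $p$-value is
\[
\hat p=\frac1{n!}\,\#\Big\{\pi:\ \sup_x\hat U^\pi(x)\ge\sup_x\hat U(x)-\Delta\Big\}.
\]
No covariance between individuals has to be estimated.

\section{Theoretical results}
From now on $H_0$ holds and $T\to\infty$. The number $N$ and the law of the panel may depend on $T$, whereas the constants $A\ge1$ and $b$ below are fixed. Write $\xi_t=(\xi_{1,t},\dots,\xi_{N,t})$.

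\begin{assumption}\label{A1}
The process $(\xi_t)_{t\in\mathbb Z}$ is stationary. For every $k\ge1$ and every finite family of finite intervals $J_1,J_2,\ldots\subset\mathbb Z$ at mutual distance at least $k$, there are independent arrays $(\xi^*_t)_{t\in J_j}$ on an extended probability space, each distributed as $(\xi_t)_{t\in J_j}$, such that
\[
\E\min(1,|\xi_{i,t}-\xi^*_{i,t}|)\le Ak^{-b}\qquad\text{for all }i\text{ and all }t\in\textstyle\bigcup_jJ_j .
\]
\end{assumption}

\begin{assumption}\label{A2}
Each $\Psi_i$ is bounded by $A$ and has Lipschitz constant at most $A$, and $v_i\ge1/A$.
\end{assumption}

\begin{remark}\leavevmode
\begin{itemize}
\item Assumption \ref{A1} limits dependence over time only. If the vectors $\xi_t$ are independent and identically distributed, it holds for every distribution on $\mathbb R^N$.
\item It is a coupling condition in the spirit of Dedecker and Prieur (2004). The error is measured one individual at a time, so the constant does not grow with $N$.
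\item By Proposition \ref{P1} it covers the independent panels with bounded scores of D\"urre and Fried, and panels in which all individuals are driven by one absolutely regular process. It also passes from a process $(F_t,e_t)$ to $\xi_{i,t}=h_i(F_t,e_{i,t})$ if $F_t$ has fixed dimension and the $h_i$ are uniformly Lipschitz.
\end{itemize}
\end{remark}

For a covariance matrix $M\ne0$ with Frobenius norm $\|M\|_F$, let $\lambda_1(M)\ge\lambda_2(M)\ge\dots$ be the eigenvalues of $M/\|M\|_F$, followed by zeros. With independent Brownian bridges $\mathcal B_k$ put
\[
\Gamma_M(x)=\sum_k\lambda_k(M)\big(\mathcal B_k(x)^2-x(1-x)\big).
\]
Let $\Gamma$ be the limit process of Horv\'ath and Hu\v{s}kov\'a, which is centred Gaussian with covariance $2x^2(1-y)^2$ for $x\le y$. We write $d$ for the Prokhorov distance between the laws of two elements of $D[0,1]$. The long run correlation matrix and the effective number of individuals are
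\[
R=\sum_{h\in\mathbb Z}\Cov(Y_0,Y_h),\qquad r=N^2/\|R\|_F^2\in[1,N].
\]

\begin{theorem}\label{T1}
Let Assumptions \ref{A1} and \ref{A2} hold with $b>3$. If $r/T\to0$, and in particular if $N/T\to0$, then
\[
d\big(\sqrt{r/N}\,W_{N,T},\ \Gamma_R\big)\to0 .
\]
If also $\lambda_1(R)\to0$, then $\sqrt{r/N}\,W_{N,T}$ converges weakly to $\Gamma$.
\end{theorem}

\begin{remark}\leavevmode
\begin{itemize}
\item For independent individuals $R$ is the identity, $r=N$ and $\lambda_1(R)=N^{-1/2}$. This gives the main theorem of D\"urre and Fried for bounded scores, with $b>3$ in place of $b>8$. Their limit remains valid if the scores are merely uncorrelated in the long run.
\item If a fixed proportion of the long run correlations stays away from zero, as under a strong factor, then $r$ is bounded and $N$ is unrestricted.
\end{itemize}
\end{remark}

To estimate location and scale we need one more condition.

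\begin{assumption}\label{A3}
Let $\mu_i$ and $\sigma_i>0$ be the values of $\mu_\gamma$ and $\sigma_\gamma$ at the law of $X_{i,1}$, and let $|x\Psi_i'(x)|\le A$ almost everywhere.
\begin{enumerate}[a)]
\item If $\gamma>0$, then $P(|\xi_{i,1}|\le A)\ge1/2+\gamma+1/A$.
\item If $\gamma=0$, then $\xi_{i,1}$ has a density bounded by $A$. The densities of $\xi_{i,1}$ and $|\xi_{i,1}|$ are at least $1/A$ within distance $1/A$ of $0$ and $1$, respectively.
\end{enumerate}
\end{assumption}

Let $R_L$ be the correlation matrix of $Y_1+\dots+Y_L$ and $r_L=N^2/\|R_L\|_F^2\le N$. Put $\Lambda=1$ if $\gamma>0$ and $\Lambda=T$ if $\gamma=0$.

\begin{theorem}\label{T2}
Let Assumptions \ref{A1}--\ref{A3} hold with $b>3$, and let $L\le T^{1/2-\eps}$ for a fixed $\eps>0$.
\begin{enumerate}[i)]
\item If
\begin{equation}\label{rate}
\sqrt{r_L}\,\big(LT^{\eps-1}+\Lambda Tm^{-b}\big)\to0,
\end{equation}
then $d(\sqrt{r_L}\,\hat U,\Gamma_{R_L})\to0$. If moreover $\sqrt N\Delta\to0$, then $P(\hat p\le\alpha)\to\alpha$ for all $\alpha\in(0,1)$.
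\item Whether or not \eqref{rate} holds, for all $N$ and $0<\Delta\le1$,
\[
P(\hat p\le\alpha)\le\alpha+C\Lambda Tm^{-b}/\Delta,
\]
where $C$ depends only on $A,b,\gamma,\eps$.
\end{enumerate}
\end{theorem}

\begin{remark}
Take $m=\lceil L/\log T\rceil$, so that a vanishing fraction of the data is discarded. Let $N\le T^\kappa$ and $\kappa_b=2(b-1)/(b+1)$.
\begin{itemize}
\item For $\gamma>0$ and $L=\lfloor T^{2/(b+1)}\rfloor$, part i) applies whenever $\kappa<\kappa_b$. For the median and MAD, with $b>5$ and $L=\lfloor T^{3/(b+1)}\rfloor$, it applies whenever $\kappa<2(b-2)/(b+1)$.
\item For $b>8$ these ranges include $N=T^{14/9}$ and $N=T^{4/3}$. The plug-in results of D\"urre and Fried need $N=o(T)$, independence and a smooth score, which excludes Huber's. Under geometric decay we reach every $\kappa<2$.
\item With $L$ near $T^{1/2}$ and $\Delta=1/(\sqrt N\log T)$, part ii) gives asymptotic level at most $\alpha$ for $\kappa<b-2$ if $\gamma>0$, and for $\kappa<b-4$ if $\gamma=0$.
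\item The estimators are symmetric in the blocks. For this reason only their \emph{squared} error has to be small compared with $r_L^{-1/2}$, and no Taylor expansion of $\Psi_i$ is needed.
\end{itemize}
\end{remark}

The last theorem shows that the growth conditions cannot be dropped.

\begin{theorem}\label{T3}
Let $\Psi_i(x)=\max(-2,\min(x,2))$. In each of the following cases there are panels satisfying Assumptions \ref{A1} and \ref{A2} with the stated properties.
\begin{enumerate}[i)]
\item Let $N/T\to\theta\in(0,\infty)$. The panel is independent over time, $R$ is the identity, and $W_{N,T}(1/2)$ is asymptotically centred normal with variance $1/8+\theta/16$. The variance of $\Gamma(1/2)$ is $1/8$.
\item Let $b>1$ and $N/T^{\kappa_b}\to\infty$. The matrix $R$ is the identity and $W_{N,T}(1/2)$ is not tight.
\item Let $b>3$, $N/T^{\kappa_b}\to\infty$ and $\gamma=1/4$, and let any $m\le L\le\sqrt T$ be given. Assumption \ref{A3} holds and $d(\sqrt{r_L}\,\hat U,\Gamma_{R_L})\not\to0$.
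\end{enumerate}
\end{theorem}

\begin{remark}\leavevmode
\begin{itemize}
\item By i), the condition $N=o(T)$ in Theorem \ref{T1} cannot be weakened to $N=O(T)$. By ii), that theorem is false for every $b<3$, because $\kappa_b<1$ for $1<b<3$. By iii), the exponent $\kappa_b$ is optimal for the limit law of $\hat U$.
\item For one fixed sum of serially independent bounded vectors, the ranges $N=o(T)$ with diagonal terms and $N=o(T^2)$ without them can be deduced from Xu et al.\ (2014).
\end{itemize}
\end{remark}

\section{Summary}
Independence between individuals can be removed from the theory of the robust panel CUSUM test, while the condition on serial dependence is weakened. The block version gives a feasible test for panels that are much wider than they are long.

Our results concern bounded scores and the null hypothesis. We have not studied power or finite sample behaviour. The case $b=3$ and the optimal exponent for the median and MAD remain open. Theorem \ref{T3} is about the two statistics considered here, and does not restrict what other tests can achieve.

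\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Bai, J. (2010). Common breaks in means and variances for panel data. \emph{J. Econometrics} 157, 78--92.

Berbee, H. (1979). \emph{Random Walks with Stationary Increments and Renewal Theory}. Mathematisch Centrum, Amsterdam.

Billingsley, P. (1999). \emph{Convergence of Probability Measures}, 2nd ed. Wiley.

Chen, S. X. and Qin, Y.-L. (2010). A two-sample test for high-dimensional data with applications to gene-set testing. \emph{Ann. Statist.} 38, 808--835.

Dedecker, J. and Prieur, C. (2004). Coupling for $\tau$-dependent sequences and applications. \emph{J. Theoret. Probab.} 17, 861--885.

D\"urre, A. and Fried, R. (2016). Robust change-point detection in panel data. arXiv:1611.02571.

Gao, H., Wang, R. and Shao, X. (2023). Dimension-agnostic change point detection. arXiv:2303.10808.

Hoeffding, W. (1952). The large-sample power of tests based on permutations of observations. \emph{Ann. Math. Statist.} 23, 169--192.

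Horv\'ath, L. and Hu\v{s}kov\'a, M. (2012). Change-point detection in panel data. \emph{J. Time Ser. Anal.} 33, 631--648.

Horv\'ath, L., Liu, Z., Rice, G. and Zhao, Y. (2022). Detecting common breaks in the means of high dimensional cross-dependent panels. \emph{Econom. J.} 25, 362--383.

Jiang, F., Wang, R. and Shao, X. (2023). Robust inference for change points in high dimension. \emph{J. Multivariate Anal.} 193, 105114.

Kirch, C. (2007). Block permutation principles for the change analysis of dependent data. \emph{J. Statist. Plann. Inference} 137, 2453--2474.

Li, J., Chen, L., Wang, W. and Wu, W. B. (2024). $\ell^2$ inference for change points in high-dimensional time series via a two-way MOSUM. \emph{Ann. Statist.} 52, 602--627.

Wang, R. and Xu, W. (2022). An approximate randomization test for high-dimensional two-sample Behrens--Fisher problem under arbitrary covariances. arXiv:2108.01860.

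Wang, R., Zhu, C., Volgushev, S. and Shao, X. (2022). Inference for change points in high-dimensional data via self-normalization. \emph{Ann. Statist.} 50, 781--806.

Wang, X., Zhou, L., Liu, J. and Feng, L. (2026). High-dimensional change point analysis for temporally dependent data. arXiv:2607.20828.

Wu, W. B. (2026). Gaussian quadratic calibration for Euclidean MOSUM under strong cross-sectional dependence. arXiv:2612.02796.

Xu, M., Zhang, D. and Wu, W. B. (2014). $L^2$ asymptotics for high-dimensional data. arXiv:1405.7244.
\par}

\appendix
\section{Proofs}
The positive constants $c,C$ do not depend on $i$, $N$ or $T$. Put $\|z\|^2=\ip zz$, and $|M|=\|M\|_F/N$ for an $N\times N$ matrix. Then $|M|\le\max|M_{ij}|$ and $|R|=r^{-1/2}$. For centred random vectors $Z,Z'$ and a fixed vector $u$,
\begin{equation}\label{basic}
\E\ip Zu^2\le|\Cov Z|\,\|u\|^2,\qquad|\Cov Z|\le\E\|Z\|^2,\qquad|\Cov(Z,Z')|^2\le|\Cov Z|\,|\Cov Z'|.
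\end{equation}
The first two inequalities compare the operator, Frobenius and trace norms. The third is the Cauchy--Schwarz inequality applied to $|\Cov(Z,Z')|^2=\E\ip Z{\tilde Z}\ip{Z'}{\tilde Z'}$, where $(\tilde Z,\tilde Z')$ is an independent copy of $(Z,Z')$.

Whenever we apply Assumption \ref{A1}, we write $D_i=\sum_t\min(1,|\xi_{i,t}-\xi^*_{i,t}|)$, the sum running over the coupled intervals. We first verify this assumption for near epoch dependent processes.

\begin{proposition}\label{P1}
Let $(\xi_t,\zeta_t)$ be stationary, where $(\zeta_t)$ takes values in a Polish space and has absolute regularity coefficients $\beta_q\le Cq^{-b}$. Suppose that for measurable functions $f_{i,q}$,
\[
P\big(|\xi_{i,0}-f_{i,q}(\zeta_{-q},\dots,\zeta_q)|>u\big)\le Cq^{-b}\Phi(u),\qquad\int_0^1\Phi(u)\,du<\infty .
\]
Then Assumption \ref{A1} holds. It also holds for any union of independent panels that satisfy it with the same constants.
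\end{proposition}
\begin{proof}
We may assume $k\ge3$. Enlarge each interval by $q=\lfloor k/3\rfloor$ on both sides. Successive applications of the lemma of Berbee (1979) give independent copies of the enlarged blocks of $\zeta$, each differing from the original with probability at most $\beta_q$. Independently for each $j$, draw $(\xi^*_t)_{t\in J_j}$ from the conditional law of $(\xi_t)_{t\in J_j}$ given the enlarged block, evaluated at its copy. Comparing $\xi$ and $\xi^*$ with their approximations by $f_{i,q}$ bounds the error by $\beta_q+2Cq^{-b}\int_0^1\Phi$. Independent panels are coupled independently.
\end{proof}

In the next two propositions Assumptions \ref{A1} and \ref{A2} hold with $b>3$.

\begin{proposition}\label{P2}
Let $w,w'$ be sequences on $\mathbb Z$, bounded by 2 and supported on at most $J$ points, and let $Y(w)=\sum_tw_tY_t$.
\begin{enumerate}[i)]
\item All entries of $\Cov Y(w)-R\sum_tw_t^2$ are bounded in absolute value by $C\sum_t(w_{t+1}-w_t)^2$.
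\item $\Var\ip{Y(w)}{Y(w')}\le2|\Cov Y(w)|\,|\Cov Y(w')|+CJ$.
\end{enumerate}
\end{proposition}
\begin{proof}
Consider a joint cumulant of two or four of the bounded variables $Y_{i,t}$, and let $h$ be the largest gap between their ordered times. If $h\ge1$, couple the two sides of this gap. The cumulant of the coupled variables vanishes, so the original one is $O((1+h)^{-b})$, uniformly in the individuals. Part i) follows from $\sum h^{2-b}<\infty$ and
\[
0\le\sum_tw_t^2-\sum_tw_tw_{t+h}=\frac12\sum_t(w_{t+h}-w_t)^2\le\frac{h^2}2\sum_t(w_{t+1}-w_t)^2 .
\]
For ii), expand the variance into two products of covariances and a fourth cumulant. By \eqref{basic} each product contributes at most $|\Cov Y(w)||\Cov Y(w')|$. The cumulants contribute at most $CJ\sum_h(1+h)^{2-b}$.
\end{proof}

The following bound of Fuk--Nagaev type uses a standard coupling argument, cf.\ Dedecker and Prieur (2004).

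\begin{proposition}\label{P3}
Let $|w_t|\le1$ and $H=\max_{k\le J}\|\sum_{t=1}^kw_tY_t\|$. For fixed $\eps>0$ and all $y\ge J^{1/2+\eps}$,
\[
\E H^2I_{\{H>y\}}\le CJy^{1-b}.
\]
\end{proposition}
\begin{proof}
Let $H_i$ be the corresponding maximum for individual $i$. By convexity,
\[
H^2I_{\{H>y\}}\le2(H^2-y^2/4)_+\le\frac2N\sum_i(H_i^2-y^2/4)_+ .
\]
It therefore suffices to prove $P(H_i>y)\le CJy^{-1-b}$ for $y\ge J^{1/2+\eps}/2$.

Let $K$ bound $|Y_{i,t}|$, fix an integer $q$, and put $\ell=\lfloor y/(8qK)\rfloor$. The claim is trivial if $\ell=0$. Otherwise cut $\{1,\dots,J\}$ into intervals of length $\ell$, the last possibly shorter, and couple the odd ones. They contribute at most $CD_i+y/8+H^*$ to $H_i$. Here $\E D_i\le AJ\ell^{-b}$, and $H^*$ is the maximal absolute partial sum of independent centred variables bounded by $y/(8q)$, with total variance at most $CJ$. By Markov's inequality and Bennett's maximal inequality, this contribution exceeds $y/2$ with probability at most $C_q\{Jy^{-1-b}+(J/y^2)^q\}$. For large $q$ the second term is $O(y^{-1-b})$. The even intervals are treated in the same way.
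\end{proof}

For a nonincreasing sequence $\rho_k\ge0$ with $\sum\rho_k^2\le1$, and with $\Gamma$ independent of the bridges, put
\[
\Gamma^\rho(x)=\sum_k\rho_k\big(\mathcal B_k(x)^2-x(1-x)\big)+\Big(1-\sum_k\rho_k^2\Big)^{1/2}\Gamma(x).
\]
Limits of this form for a single quadratic form appear in Wang and Xu (2022).

\begin{proposition}\label{P4}
If $\lambda_k(M)\to\rho_k$ for every $k$, then $\Gamma_M\Rightarrow\Gamma^\rho$ in $C[0,1]$. The variable $\sup_x\Gamma^\rho(x)$ has a continuous distribution function.
\end{proposition}
\begin{proof}
The increment of $\sum_kw_k(\mathcal B_k^2-\E\mathcal B_k^2)$ between $x$ and $y$ has fourth moment at most $C(\sum w_k^2)^2|x-y|^2$. This gives tightness and continuous paths. Let $K\to\infty$ so slowly that $\sum_{k\le K}(\lambda_k-\rho_k)^2\to0$. The first $K$ terms of $\Gamma_M(x)$ then converge in $L^2$. The other weights are at most $K^{-1/2}$, and Lyapunov's theorem yields the Gaussian part.

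As a function of $\log(x/(1-x))$, the process $\Gamma^\rho(x)/(x(1-x))$ is a function of independent stationary Ornstein--Uhlenbeck processes. It is thus stationary and ergodic, with mean 0 and variance 2. Hence $\sup\Gamma^\rho>0$ almost surely.

Write $\mathcal B_1$ if $\rho_1>0$, and otherwise $\Gamma$, as $\zeta h$ plus an independent remainder, where $\zeta$ is its standardized value at $1/2$. The function $h$ is positive on $(0,1)$. Given everything except $\zeta$, each $\Gamma^\rho(x)$ with $0<x<1$ is a convex function of $\zeta$ without local maxima. A positive supremum is attained at such an $x$. So the supremum is convex in $\zeta$ and cannot equal a positive constant on an interval. It takes each positive value at most twice, and therefore has no atoms.
\end{proof}

The next result is the basic invariance principle. Its proof uses Lindeberg replacement, as in Wang and Xu (2022), but it needs only a condition on the length of the vectors.

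\begin{proposition}\label{P5}
Let $B_1,\dots,B_n$, $n\to\infty$, be independent, identically distributed and centred, with covariance $M$ and $f=|M|>0$. Suppose that $\lambda_k(M)\to\rho_k$ for every $k$, and that
\begin{equation}\label{lind}
\E\|B_1\|^2I_{\{\|B_1\|^2>\delta nf\}}=o(f)\qquad\text{for every }\delta>0 .
\end{equation}
If $\pi$ is an independent uniform permutation, then $(U_B/f,U_B^\pi/f)$ converges weakly to two independent copies of $\Gamma^\rho$.
\end{proposition}
\begin{proof}
\emph{Truncation.} Choose $\delta_n\to0$, $\delta_n\ge1/n$, so slowly that the left side of \eqref{lind} at $\delta=\delta_n$ is $o(\delta_nf)$. Let $B_j'$ be $B_jI_{\{\|B_j\|^2\le\delta_nnf\}}$ minus its mean. With probability tending to one no vector is truncated, and then $U^\pi_B=U^\pi_{B'}$ for every $\pi$ by translation invariance. Since $\E\|B_1-B_1'\|^2=o(f)$, \eqref{basic} gives $|\Cov B_1'-M|=o(f)$. By Weyl's inequality the limits $\rho_k$ are unchanged. After enlarging $\delta_n$ by a constant factor, we may thus assume that $Z_j=B_j/\sqrt{nf}$ satisfies $\|Z_j\|^2\le\delta_n$. Note that $U_B/f=\sum_{j\ne l}c_{jl}\ip{Z_j}{Z_l}$.

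\emph{Moments.} Put $s(u)^2=\E\ip{Z_1}u^2$. Then $s(u)^2\le\|u\|^2/n$ and $\E s(Z_1)^2=n^{-2}$, so that
\[
\E s(Z_1)^4\le\delta_nn^{-3},\qquad\E\ip{Z_1}{Z_2}^4\le\delta_n^2n^{-2}.
\]
Let $G_j$ be independent centred Gaussian vectors with the covariance of $Z_1$. They satisfy $\E s(G_1)^4\le3n^{-4}$ and $\E\ip{G_1}u^4=3s(u)^4$. Let each $H_l$ be either $Z_l$ or $G_l$, and let $V=\sum_{l\ne j}\alpha_lH_l$ with $|\alpha_l|\le C$. Conditioning on $H_j$ gives $\E\ip V{H_j}^2\le C/n$ and
\begin{equation}\label{four}
\E\ip V{H_j}^4\le Cn^2\E s(H_j)^4+C\sum_{l\ne j}\E\ip{H_l}{H_j}^4\le C\delta_n/n .
\end{equation}
Hence $\E|\ip V{H_j}|^3\le C\sqrt{\delta_n}/n$.

\emph{Finite dimensional distributions.} Given $\pi$, a linear combination of values of the two processes has the form $\sum_{j\ne l}\alpha_{jl}\ip{Z_j}{Z_l}$ with bounded coefficients. It is affine in each $Z_j$. Replace the $Z_j$ by the $G_j$ one at a time. The first two conditional moments agree, so the characteristic function at a fixed argument changes by $O(\sqrt{\delta_n})$ in total.

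After diagonalizing $M$, the Gaussian version of $U_B(x)/f$ is $\sum_k\lambda_kn^{-1}\sum_{j\ne l}c_{jl}g_{kj}g_{kl}$, with independent standard normal $g_{kj}$. By \eqref{coef} it differs by $O(n^{-1/2})$ in $L^2$ from
\[
\sum_k\lambda_k\big(\beta_k(x)^2-\E\beta_k(x)^2\big),\qquad\beta_k(x)=n^{-1/2}\sum_ja^n_j(x)g_{kj}.
\]
The same holds for the permuted version. Given $\pi$, the covariance of $\beta_k(x)$ and $\beta_k^\pi(y)$ is $n^{-1}\sum_ja^n_{\pi(j)}(x)a^n_j(y)$, which has mean zero and variance $O(1/n)$. At finitely many points, the conditional covariance matrix of $(\beta_k,\beta_k^\pi)$ therefore tends to that of two independent bridges, and it does not depend on $k$. Couple these Gaussian vectors through the square roots of their covariance matrices, independently over $k$. As $\sum\lambda_k^2=1$, the resulting error tends to zero in $L^2$. Proposition \ref{P4} identifies the limit.

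\emph{Tightness.} Let $V_k=Z_1+\dots+Z_k$ and $Q_k=\sum_{j\ne l\le k}\ip{Z_j}{Z_l}$. The martingale $Q_k$ has increments $2\ip{V_{k-1}}{Z_k}$ with conditional variances $4s(V_{k-1})^2$. Since $s$ is a Hilbertian seminorm,
\[
\E s(V_k)^4\le3\big(n\E s(Z_1)^2\big)^2+n\E s(Z_1)^4\le Cn^{-2}.
\]
The Burkholder--Rosenthal inequality and \eqref{four} give
\[
\E\max_{u\le h}(Q_{k+u}-Q_k)^4\le C(h^2/n^2+\delta_nh/n).
\]
The sum of these bounds over consecutive intervals of length $h=\lceil\theta n\rceil$ is $O(\theta)+o(1)$. So $Q_{\lfloor nx\rfloor}$ is tight with continuous limits. By symmetry the same is true of $Q'_k=\sum_{j\ne l>k}\ip{Z_j}{Z_l}$. Finally, $U_B/f$ is a combination of $Q_k$, $Q'_k$ and $Q_n$ whose coefficients converge uniformly to polynomials in $x$, and $U_B^\pi$ has the same law as $U_B$.
\end{proof}

Estimated parameters will be handled by a maximal inequality for permutations.

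\begin{proposition}\label{P6}
For a fixed symmetric array $(h_{jl})_{j\ne l}$ and a uniform permutation $\pi$,
\[
\E\sup_x\Big(\sum_{j\ne l}c_{jl}(x)h_{\pi(j)\pi(l)}\Big)^2\le C\sum_{j\ne l}h_{jl}^2 .
\]
\end{proposition}
\begin{proof}
By \eqref{coef} we may replace $h$ by its orthogonal projection on the symmetric arrays with zero row sums. This does not increase $F=\sum h_{jl}^2$. Let $Q_k=\sum_{j\ne l\le k}h_{\pi(j)\pi(l)}$. The corresponding sum over $j\le k<l$ is then $-Q_k$, and the sum over $j\ne l>k$ is $Q_k$. The sum in the statement therefore equals $(n-1)(n-2)n^{-2}Q_{\lfloor nx\rfloor}$.

Let $p_s$ be the probability that $s$ given indices all occur among $\pi(1),\dots,\pi(k)$. Grouping terms by their number of distinct indices gives $\E Q_k^2=(2p_2-4p_3+2p_4)F\le4F$. The sequence $Q_k/(k(k-1))$ is a reverse martingale, so Doob's inequality bounds the maximum over $k\ge n/2$. The maximum over $k\le n/2$ has the same law, by reversing the order.
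\end{proof}

In the proofs of Theorems \ref{T1} and \ref{T2} i) we pass to subsequences along which all $\lambda_k(R)$, respectively $\lambda_k(R_L)$, have limits $\rho_k$. By Proposition \ref{P4} it suffices to prove convergence to $\Gamma^\rho$.

The proof of Theorem \ref{T1} has three steps:
\begin{enumerate}
\item convergence when the observations are multiplied by a smooth periodic window with gaps,
\item tightness, by an exact decomposition into six such windowed processes,
\item convergence of the finite dimensional distributions, by shrinking the gaps.
\end{enumerate}
We may assume $3<b\le4$. Put $f=|R|$ and $p=\lfloor T^{3/(2b)}\rfloor$. Since $f\sqrt T\to\infty$,
\begin{equation}\label{small}
T^{-1/2}+p/T+p^{-2}+Tp^{-b}=o(f).
\end{equation}
For a fixed Lipschitz function $G:\mathbb R\to[0,2]$ of period one, let $g_t=G(t/p)$ and $\tau_G=p^{-1}\sum_{t=1}^pg_t^2$, and define
\[
S^G(x)=\frac1{\sqrt T}\sum_{t=1}^Tg_ta_t^T(x)Y_t,\qquad Q^G(x)=\frac{\|S^G(x)\|^2-\tau_Gx(1-x)}{f}.
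\]
Then $\sqrt{r/N}\,W_{N,T}=Q^1+o(1)$ uniformly. By Proposition \ref{P2} i),
\begin{equation}\label{covG}
\Cov S^G(x)=\tau_Gx(1-x)R+O(p/T+p^{-2})\quad\text{entrywise}.
\end{equation}

\begin{proof}[Step 1 of the proof of Theorem \ref{T1}]
Suppose that $0\le G\le1$, that $G$ vanishes on an interval, and that $G\not\equiv0$. We show that $Q^G\Rightarrow(\int_0^1G^2)\Gamma^\rho$.

The sequence $g_t$ is supported on translates of one interval by multiples of $p$, at mutual distance at least $cp$. In this step $n=T/p+O(1)$ denotes the number of translates $J_1,\dots,J_n$ contained in $[1,T]$. Couple these and their two neighbours. Since $|S_i^G|\le C\sqrt T$, this changes $\|S^G(x)\|^2$ uniformly by at most $CN^{-1}\sum_iD_i$, whose mean is $O(Tp^{-b})=o(f)$. We may therefore take the blocks to be independent.

Put $B_j=\sqrt{n/T}\sum_{t\in J_j}g_tY_t$. Proposition \ref{P2} and \eqref{small} give
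\begin{equation}\label{covB}
\Cov B_1=\tau_GR+o(f)\quad\text{entrywise},\qquad\Var\|B_1\|^2\le C(f^2+1/p).
\end{equation}
Proposition \ref{P3} applies with $J=p$ and $y=T^{1/4}/\log T$, because $3/(4b)<1/4$. As $y^2=o(Tf)$ and $y^{1-b}=o(f)$, condition \eqref{lind} holds. By Proposition \ref{P5}, $U_B/f\Rightarrow(\int_0^1G^2)\Gamma^\rho$.

It remains to compare $Q^G$ with $U_B/f$. Let $\tilde S(x)=n^{-1/2}\sum_ja^n_j(x)B_j$. By Doob's inequality, $\max_k\|\sum_{j\le k}B_j\|=O_P(\sqrt n)$. Hence, uniformly in $x$,
\[
S^G(x)=\tilde S(x)+u(x)+O_P(1/n),
\]
where $\sqrt Tu(x)$ is a combination, with bounded coefficients, of a bounded number of partial sums within single blocks. By Proposition \ref{P3}, all such partial sums have norm at most $y$ outside an event of probability $O(Ty^{-1-b})=o(1)$. In that case $\|u(x)\|\le C\omega$ and $\|B_j\|\le\sqrt n\,\omega$, where $\omega=y/\sqrt T$ satisfies $\omega^2\log^2T=o(f)$.

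Because $\sum_ja_j^n=0$, we may then replace $B_j$ in $\tilde S$ by the centred version of $B_jI_{\{\|B_j\|\le\sqrt n\omega\}}$. The blocks that enter $u(x)$ contribute $O(\omega^2)$ to $\ip{\tilde S(x)}{u(x)}$. Condition on these blocks, with $\|u(x)\|\le C\omega$. The remaining terms are independent, centred and bounded by $C\omega^2$. By \eqref{basic} their total variance is at most $Cf\omega^2$. By Bernstein's inequality their sum exceeds $\delta f$ in absolute value with probability at most $2\exp(-c_\delta\log^2T)$. Only $O(T)$ values of $x$ need to be considered, so
\[
\sup_x\big|\|S^G(x)\|^2-\|\tilde S(x)\|^2\big|=o_P(f).
\]

By \eqref{covB} and Kolmogorov's inequality, the diagonal part of $\|\tilde S\|^2$ satisfies, uniformly in $x$,
\[
\frac1n\sum_ja^n_j(x)^2\|B_j\|^2=\tau_Gx(1-x)+o(f)+O_P\big((f^2/n+1/T)^{1/2}\big).
\]
The error is $o_P(f)$ because $r/T\to0$. For the off-diagonal part, note that $a_j^na_l^n-c_{jl}$ is a constant of order $1/n$ on each of the three index regions defining $c_{jl}$. The sum of $\ip{B_j}{B_l}$ over each region is uniformly $O_P(n)$. So the off-diagonal part is $U_B+O_P(1/n)$, and $\sup|Q^G-U_B/f|=o_P(1)$.
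\end{proof}

\begin{proof}[Step 2 of the proof of Theorem \ref{T1}]
Choose nonnegative periodic Lipschitz functions with $G_1+G_2+G_3=1$, each equal to one on some interval. Expanding the squares gives
\[
Q^1=\sum_{s=1}^3\big(Q^{1-G_s}-Q^{G_s}\big).
\]
Step 1 applies to all six terms. Hence $Q^1$ is tight with continuous limits.
\end{proof}

\begin{proof}[Step 3 of the proof of Theorem \ref{T1}]
Let $G$ be as in Step 1. By \eqref{covG}, the means of $Q^1(x)$ and $Q^G(x)$ tend to zero. Since $\|S^1\|^2-\|S^G\|^2=\ip{S^{1-G}}{S^{1+G}}$, Proposition \ref{P2} ii), \eqref{small} and \eqref{covG} give
\[
\limsup_{T\to\infty}\E\big(Q^1(x)-Q^G(x)\big)^2\le C\int_0^1(1-G)^2 .
\]
The right side can be made arbitrarily small, and then $\int_0^1G^2$ is close to one. Step 1 and the approximation theorem of Billingsley (1999, Theorem 3.2) show that the finite dimensional distributions of $Q^1$ converge to those of $\Gamma^\rho$. If $\lambda_1(R)\to0$, then $\rho=0$ and $\Gamma^\rho=\Gamma$.
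\end{proof}

The proof of Theorem \ref{T2} has four steps:
\begin{enumerate}
\item accuracy of the estimators on independent blocks,
\item replacement of the data by independent blocks, which gives part ii),
\item removal of the estimated parameters,
\item the limit law and the permutation distribution.
\end{enumerate}
We may assume that $T$ and $m$ are large. In i) this follows from \eqref{rate}, and otherwise ii) is trivial. By equivariance we work with $\xi$, so that $\hat\theta_i=(\hat\mu_i,\hat\sigma_i)$ estimates $\theta_0=(0,1)$. For $(\mu,\sigma)$ near $\theta_0$, the function $\Psi_i((x-\mu)/\sigma)$ is bounded and Lipschitz in $(x,\mu,\sigma)$, uniformly in $i$.

Couple $I_1,\dots,I_n$, and mark statistics of the coupled sample by a star. We have $nL\asymp T$, $n/L\ge cT^{2\eps}$ and $\E D_i\le ATm^{-b}$. Let $B_{i,j}$ be $\sum_{t\in I_j}Y^*_{i,t}$ divided by its standard deviation. The vectors $B_j$ are independent with covariance $R_L$. By Proposition \ref{P2}, that standard deviation is $(L+O(1))^{1/2}$ and $\E B_{i,j}^4\le C$. Let $\tilde v_i^2$ be the empirical variance of $B_{i,1},\dots,B_{i,n}$.

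\begin{proof}[Step 1 of the proof of Theorem \ref{T2}]
Let $F_i$ be the distribution function of $\xi_{i,1}$ and $F_i^*$ its empirical version on the coupled blocks. Define
\[
\mathcal G_i=\big\{\|F_i^*-F_i\|_\infty\le(nL)^{-1/4},\ \tilde v_i\ge1/2\big\}.
\]
The function $F_i^*$ is an average of $L$ empirical distribution functions, each based on $n$ independent observations. Also $B_{i,j}^2\le CL$. The Dvoretzky--Kiefer--Wolfowitz and Bernstein inequalities thus give $P(\mathcal G_i^c)\le CL\exp(-cT^\eps)$. We claim that
\begin{equation}\label{est}
\sqrt L\,|\hat\theta_i^*-\theta_0|\le C(L/n)^{1/4}\ \text{ on }\mathcal G_i,\qquad\E|\hat\theta_i^*-\theta_0|^2I_{\mathcal G_i}\le\frac{C\log T}{T}.
\end{equation}

Let $\gamma>0$ and $K=A+1$. If two laws $F,F'$ give mass greater than $1/2+\gamma$ to $[-K,K]$, then
\begin{equation}\label{lip}
|\mu_\gamma(F)-\mu_\gamma(F')|+|\sigma_\gamma(F)-\sigma_\gamma(F')|\le C\int_{-3K}^{3K}|F-F'|.
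\end{equation}
Indeed, the quantiles entering $\mu_\gamma$ lie in $[-K,K]$, and those entering $\sigma_\gamma$ lie in $[0,2K]$. Clipping the variable at $\pm3K$ therefore changes neither functional. Both are Lipschitz for the $L^1$ distance between quantile functions, which for the clipped laws is the integral in \eqref{lip}. This proves the first claim. Coupling the times $0$ and $h$ gives
\[
\int_{-3K}^{3K}\big|\Cov(I_{\{\xi_{i,0}\le x\}},I_{\{\xi_{i,h}\le x\}})\big|\,dx\le Ch^{-b}.
\]
So $\int_{-3K}^{3K}\Var F_i^*(x)\,dx\le C/T$, and the second claim follows.

Let $\gamma=0$. The MAD differs from the sample median of the $|\xi^*_{i,t}|$ by at most $|\hat\mu_i^*|$. The lower bounds on the densities now give the first claim. By the upper bound, the covariance of the two indicators above is at most $C\inf_{0<u<1}(u+h^{-b}/u)\le Ch^{-b/2}$. Hence $\sup_x\Var F_i^*(x)\le C/T$. Chebyshev's inequality, applied to both sample medians, yields $P(|\hat\theta_i^*-\theta_0|>u)\le C/(Tu^2)$ for $u\le c$. Integration gives the second claim.
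\end{proof}

\begin{proof}[Step 2 of the proof of Theorem \ref{T2}]
Write $\hat U=N^{-1}\sum_i\hat U_i$, where $\hat U_i$ is the statistic of individual $i$ alone. We always have $|\hat U_i^\pi|\le n$. We show that
\begin{equation}\label{stab}
\sup_{\pi,x}|\hat U_i^\pi(x)-\hat U_i^{*\pi}(x)|\le C\Lambda D_i\qquad\text{on }\mathcal G_i .
\end{equation}
This is trivial if $\Lambda D_i\ge n$, so let $\Lambda D_i<n$.

We first note that $|\hat\theta_i-\hat\theta_i^*|\le C\Lambda D_i/T$. For $\gamma>0$, at most a fraction $1/L$ of the observations move by 1 or more. So \eqref{lip} applies to the two empirical laws, and its right side is at most $CD_i/(nL)$. For $\gamma=0$ we have $D_i<1$, so every observation moves by at most $D_i$. The median and MAD then move by at most $D_i$ and $2D_i$.

It follows that $\sum_j|\hat B_{i,j}-\hat B^*_{i,j}|\le C\Lambda D_i/\sqrt L$, while all these block sums are bounded by $A\sqrt L$. The unstudentized form $q=\hat v_i^2\hat U_i^\pi(x)$ and the variance therefore satisfy
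\[
|q-q^*|\le C\Lambda D_i,\qquad|\hat v_i^2-\hat v_i^{*2}|\le C\Lambda D_i/n .
\]
By \eqref{est} and $\tilde v_i\ge1/2$ we have $\hat v_i^*\ge c$. Now \eqref{stab} follows from
\[
\hat v_i^{*2}\big(\hat U_i^\pi-\hat U_i^{*\pi}\big)=q-q^*+\hat U_i^\pi\big(\hat v_i^{*2}-\hat v_i^2\big).
\]
Averaging over $i$, and using the bound $2n$ on $\mathcal G_i^c$, we obtain
\begin{equation}\label{couple}
\E\sup_{\pi,x}|\hat U^\pi(x)-\hat U^{*\pi}(x)|\le C\Lambda Tm^{-b}.
\end{equation}

The vectors $\hat Z_j^*$ are exchangeable. Their permutation $p$-value $p^*$, taken with margin zero, thus satisfies $P(p^*\le\alpha)\le\alpha$. If the supremum in \eqref{couple} is at most $\Delta/2$, then $\hat p\ge p^*$. Markov's inequality proves ii).
\end{proof}

\begin{proof}[Step 3 of the proof of Theorem \ref{T2}]
Assume \eqref{rate} and put $f=|R_L|=r_L^{-1/2}$. Both $LT^{\eps-1}$ and $TL^{-b}$ are $o(f)$, hence so is $L^{(1-b)/2}$. Apply Proposition \ref{P3} with $J=L$ and $y^2=LT^\eps=o(Tf)$. It bounds the left side of \eqref{lind} by $Cy^{1-b}=o(f)$. So the $B_j$ satisfy \eqref{lind}.

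Let $\bar B=n^{-1}\sum_jB_j$, and define the estimation errors
\[
E_j=\hat Z_j^*-(B_j-\bar B),\qquad e=\frac1n\sum_j\|E_j\|^2 .
\]
On $\mathcal G_i$, estimating $\theta_0$ changes each normalized block sum by at most $C\sqrt L|\hat\theta_i^*-\theta_0|$. Rescaling a centred row to unit empirical variance moves it, in root mean square, by the distance of its standard deviation from one. Hence
\[
\frac1n\sum_jE_{i,j}^2\le CL|\hat\theta_i^*-\theta_0|^2+C(\tilde v_i^2-1)^2\qquad\text{on }\mathcal G_i .
\]
The left side never exceeds $CL$, and $\E(\tilde v_i^2-1)^2\le C/n$. By \eqref{est}, $\E e\le CL\log T/T=o(f)$.

Let $\nu$ be the largest eigenvalue of the matrix $(\ip{B_j}{B_l}/n)_{j,l}$, so that $n^{-1}\sum_j\ip{B_j}u^2\le\nu\|u\|^2$ for all $u$. Separating the diagonal gives
\[
\nu\le\frac1n\max_j\|B_j\|^2+\Big(\frac1{n^2}\sum_{j\ne l}\ip{B_j}{B_l}^2\Big)^{1/2}=O_P(f),
\]
by \eqref{lind} and $\E\ip{B_1}{B_2}^2=f^2$. The array $h_{jl}=\ip{B_j+E_j}{B_l+E_l}-\ip{B_j}{B_l}$ thus satisfies
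\[
\frac1{n^2}\sum_{j\ne l}h_{jl}^2\le C(\nu e+e^2)=o_P(f^2).
\]
By translation invariance $\hat U^*=U_{B+E}$. Proposition \ref{P6}, applied conditionally on the sample, now gives
\begin{equation}\label{plug}
\sup_x|\hat U^{*\pi}(x)-U_B^\pi(x)|=o_P(f)
\end{equation}
for a uniform permutation $\pi$. The pairs $(B_j,E_j)$ are exchangeable, so \eqref{plug} also holds for the identity.
\end{proof}

\begin{proof}[Step 4 of the proof of Theorem \ref{T2}]
By \eqref{couple}, \eqref{plug} and Proposition \ref{P5}, $\hat U/f\Rightarrow\Gamma^\rho$. For independent uniform permutations $\pi,\pi'$, the pair $(U_B^\pi,U_B^{\pi'})$ has the law of $(U_B,U_B^\pi)$. Hence $(\hat U^\pi/f,\hat U^{\pi'}/f)$ converges to two independent copies of $\Gamma^\rho$.

We finish with the argument of Hoeffding (1952). Let $H$ be the distribution function of $\sup\Gamma^\rho$, which is continuous by Proposition \ref{P4}. At each point, the permutation distribution function of $\sup\hat U^\pi/f$ has mean tending to $H$ and second moment tending to $H^2$. It therefore converges to $H$ uniformly in probability. Since $\Delta/f\le\sqrt N\Delta\to0$, we get $\hat p=1-H(\sup\hat U/f)+o_P(1)$, which is asymptotically uniform.
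\end{proof}

In the counterexamples $\mu_i=0$ and $\sigma_i=1$, and the $e_{i,t}$ are independent random signs.

\begin{proof}[Proof of Theorem \ref{T3} i)]
Let $\xi_{i,t}=s_te_{i,t}$ with independent Bernoulli variables $s_t$ of mean $1/2$. Then $v_i^2=1/2$ and $R$ is the identity. Given $(s_t)$, the $S_i(1/2)$ are independent, have bounded moments of every order, and have variance $V=2T^{-1}\sum_ta_t^T(1/2)^2s_t$. The conditional variance of $S_i(1/2)^2$ is $2V^2+O(1/T)$, which tends to $1/8$. By Lyapunov's theorem, $N^{-1/2}\sum_i(S_i(1/2)^2-V)$ is conditionally asymptotically normal with this variance. The remaining term $\sqrt N(V-1/4)+o(1)$ depends only on $(s_t)$, and is asymptotically centred normal with variance $\theta/16$.
\end{proof}

For the other two parts put $\ell=\lfloor T^{1/(b+1)}\rfloor$, so that $\sqrt N\ell^2/T\to\infty$. Declare each $s\in\mathbb Z$ to be the start of a run, independently with probability $1/T$. Put $\xi_{i,t}=e'_{i,s}$ if $s$ is the latest start in $(t-\ell,t]$, and $\xi_{i,t}=e_{i,t}$ if there is none. The $e'_{i,s}$ are further random signs, independent over $s$. In \emph{model I} they are also independent over $i$. In \emph{model II} they do not depend on $i$.

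Intervals at distance $k\ge\ell$ are independent. For $k<\ell$, give each interval its own copy of the starts and of $e'$, and keep $e$. An entry then changes with probability at most $2\ell/T\le2k^{-b}$. So Assumption \ref{A1} holds. All covariances are nonnegative and $1\le v_i^2\le1+2\ell^2/T\le3$. Assumptions \ref{A2} and \ref{A3}, with $\gamma=1/4$, hold for $A=4$.

Let $\Omega_0$ be the event that there is no start in $(-\ell,T]$. Let $\Omega_1$ be the event that there is exactly one and that it lies in $[1,T/4]$. Both probabilities have positive limits.

\begin{proof}[Proof of Theorem \ref{T3} ii)]
In model I the individuals are uncorrelated, and they are independent given the starts. On both $\Omega_0$ and $\Omega_1$ the conditional variance of $W_{N,T}(1/2)$ is bounded. Its conditional means on these events are constants that differ by
\[
\sqrt N\,a_1^T(1/2)^2\,\frac{\ell^2-\ell}{Tv_1^2}\to\infty .
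\]
This rules out tightness.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3} iii)]
Along a subsequence, one of the following two cases holds throughout.

\emph{Case $L\ge\ell/100$.} Use model II. For $|s-t|\le\ell/2$ we have $\Cov(\xi_{i,s},\xi_{i',t})\ge c\ell/T$. All entries of $R_L$ are therefore at least $c\ell^2/T$, and $r_L=o(N)$. Given $\Omega_0$, all observations are independent and identically distributed. The $\hat U_i(1/2)$ are then independent, have mean zero by \eqref{coef}, and have bounded variance by Proposition \ref{P6}. So $\sqrt{r_L}\,\hat U(1/2)\to0$ in probability given $\Omega_0$. But every possible limit $\Gamma^\rho(1/2)$ of $\Gamma_{R_L}(1/2)$ has a density.

\emph{Case $L<\ell/100$.} Use model I, for which $r_L=N$. Condition on $\Omega_1$ and on the start, so that the individuals are independent. Let $J$ index the blocks that meet the run. Their number $q$ satisfies $q\ge49$ and $q\asymp\ell/L$, and they all lie in the first half of the sample.

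Fix $i$ and put $y_j=L^{-1/2}\sum_{t\in I_j}\xi_{i,t}$. For a set $K$ of blocks, let $\bar y_K$ be the average of $y_j$ over $K$, and $m_K$ the average of $y_jy_l$ over distinct $j,l\in K$. By Bernstein's inequality and \eqref{lip}, outside an event of probability $O(\exp(-T^c))$ we have
\[
|\hat\mu_i|+|\hat\sigma_i-1|\le\tfrac14,\qquad\tfrac12\le s^2\le2,\qquad|\bar y_{J^c}|\le n^{-1/4},
\]
where $s^2$ is the empirical variance of the $y_j$. In that case $\Psi_i$ acts linearly on the data, so $\hat U_i=U_y/s^2$, and $m_{J^c}=o(1)$.

This event and $s^2$ are invariant under permutations of the blocks outside $J$, and these blocks are exchangeable. The coefficients $c_{jl}(1/2)$ have a common value $c_0\to1/4$ on $J$, and their rows sum to zero. Averaging $U_y(1/2)$ over those permutations therefore gives
\[
\frac{c_0\,q(q-1)}n\big(m_J-2\bar y_J\bar y_{J^c}+m_{J^c}\big).
\]
All $|y_j|$ are at most $\sqrt L$, and all but at most two of the $y_j$ with $j\in J$ equal the same value $\pm\sqrt L$. So $m_J\ge L/2$, and the other two terms are $o(L)$. Since $|\hat U_i|\le n$ on the exceptional event,
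\[
\E\hat U_i(1/2)\ge cq^2L/n\ge c\ell^2/T .
\]

Finally, split $U_y$ according to whether two, one or none of the indices lie in $J$. As $q^2L/n\le C$, each part has bounded second moment, and so has $\hat U_i(1/2)$. Thus $\sqrt N\hat U(1/2)\ge c\sqrt N\ell^2/T-O_P(1)\to\infty$ given $\Omega_1$.
\end{proof}

\end{document}
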